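# Balanced Couplings, Factor Graph Duality, and Spanning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every simple connected graph without bridges carries exactly one ferromagnetic $q$-state Potts model whose marginals in the primal and dual normal factor graphs are equal on every edge. More generally, the ratios of dual to primal marginals determine the couplings, and we find all the ratios that occur. They are described by one eigenvalue inequality per spanning tree, and the description does not depend on $q$. The couplings with equal marginals minimize a normalized partition function and are the limit of a simple rescaling procedure. On large square lattices they approach the critical coupling. The main tool is a family of complex edge observables that are orthogonal on every graph.

## 1 INTRODUCTION

An Ising or Potts model can be represented by a normal factor graph (NFG) and, after a Fourier transform of its factors, by the dual NFG. The two partition functions agree up to scale [1, 2]. Molkaraie [3, 4] showed that the two marginals at an edge are related by a linear mapping that involves only the coupling of that edge. He computed the fixed points of this mapping, and observed that the homogeneous two-dimensional (2D) Ising model attains them at criticality in the thermodynamic limit.

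Whether a model attains the fixed point at an edge depends on all its other couplings. We ask whether, on a given finite graph, the couplings can be chosen so that *every* edge is at its fixed point. We call such couplings *balanced*. The question makes sense for graphs that are neither planar nor symmetric.

In this paper, we prove that balanced couplings exist and are unique on every simple connected graph without bridges. This is a special case of our main result: on a 2-connected graph, the map from the couplings to the ratios of dual and primal marginals is a diffeomorphism onto an explicit region. We also give a variational principle and a convergent iteration. For the square lattice, we obtain convergence rates to criticality and a lower bound on the partition function of every non-homogeneous ferromagnet.

The primal marginals alone determine the couplings, by convexity of the log-partition function [5]. That argument does not apply to the ratios. Indeed, on two parallel edges there is a whole curve of balanced couplings. We use instead a new lower bound on the edge covariance matrix of the random-cluster model with $q>1$. A different Hessian inequality, for $q\le 1$, is due to Brändén and Huh [6], and primal and dual covariances of Gaussian models are related in [7]. To our knowledge, balanced couplings on general graphs have not been considered before.

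We begin with the two models.

## 2 THE PRIMAL MODEL

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite, simple, connected graph with $N\ge2$ vertices and arbitrarily oriented edges. Let $\mathcal A=\mathbb Z/q\mathbb Z$ with $q\ge2$, and put $s=\sqrt q$. For $\mathbf x\in\mathcal A^N$ and $e=(i,j)$, write $y_e=x_i-x_j$. We parametrize couplings $\beta J_e>0$ by

$$t_e=\frac{\exp(\beta J_e)-1}{s},\qquad u_e=\ln t_e ,$$

and regard functions of $\mathbf t$ also as functions of $\mathbf u$. The primal Potts model is

$$\pi_{\rm p}(\mathbf x)=\frac1{Z_{\rm p}}\prod_{e}\psi_e(y_e),\qquad \psi_e(y)=1+st_e\,\delta(y). \tag{1}$$

The Ising model is the case $q=2$. The Kramers–Wannier transformation is $t_e\mapsto1/t_e$, and $t_e=1$ gives the critical coupling $\beta J_c=\ln(1+\sqrt q)$ of the square lattice [8].

An external field multiplies (1) by $\prod_v\exp(\beta H_v\delta(x_v))$. This is equivalent to joining a new vertex to every $v$ by an edge with coupling $H_v$. In both domains, the vertex marginals become the marginals of the new edges. We therefore work in zero field.

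## 3 THE DUAL MODEL

The valid configurations of the dual NFG are the *flows*, i.e., the vectors $\tilde{\mathbf y}\in\mathcal A^{\mathcal E}$ whose signed sum at every vertex is zero. On flows,

$$\pi_{\rm d}(\tilde{\mathbf y})=\frac1{Z_{\rm d}}\prod_e\tilde\psi_e(\tilde y_e),\qquad \tilde\psi_e(\tilde y)=st_e+q\,\delta(\tilde y), \tag{2}$$

where $\tilde\psi_e$ is the discrete Fourier transform of $\psi_e$.

Let $\pi_{{\rm p},e}$ and $\pi_{{\rm d},e}$ be the marginals of $y_e$ and $\tilde y_e$. Each is constant on the nonzero symbols (see Proposition 1). They are therefore equal exactly when the ratio

$$\rho_e=\pi_{{\rm d},e}(1)/\pi_{{\rm p},e}(1)$$

is one. The couplings are *balanced* if $\rho_e=1$ for all $e\in\mathcal E$.

## 4 MARGINALS AND THE RANDOM-CLUSTER EXPANSION

For $A\subseteq\mathcal E$, let $k(A)$ be the number of components of $(\mathcal V,A)$, and let $n(A)=|A|-N+k(A)$. Define

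$$w(A)=s^{k(A)-1+n(A)}\prod_{e\in A}t_e,\qquad Z=\sum_Aw(A),\qquad \mathrm P(A)=\frac{w(A)}Z .$$

Call $e$ *linked* if its endpoints are joined in $A-e$. Adding an edge $e$ multiplies $w$ by $st_e$ if $e$ is linked, and by $t_e/s$ otherwise. Put

$$r_e=s\cdot\frac{\sum_{A\not\ni e,\ e\text{ linked}}w(A)}{\sum_{A\not\ni e,\ e\text{ not linked}}w(A)}. \tag{3}$$

This number does not depend on $t_e$. It is the effective weight of the rest of the graph between the endpoints of $e$ [9].

Following [10], we distinguish four types of edges. With $z(t,r)=s+t+r+str$ and $z_e=z(t_e,r_e)$, their probabilities are as follows.

| Type of $e$ | Description | Probability |
|---|---|---|
| 1 | not in $A$, not linked | $s/z_e$ |
| 2 | a bridge of $A$ | $t_e/z_e$ |
| 3 | not in $A$, linked | $r_e/z_e$ |
| 4 | on a cycle of $A$ | $st_er_e/z_e$ |

The next statement restates the couplings of [11, 12, 13].

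**Proposition 1.** We have $Z_{\rm p}=s^{N+1}Z$. For $a\neq0$,

$$\pi_{{\rm p},e}(a)=\tfrac1q\mathrm P(e\text{ has type }1),\qquad \pi_{{\rm d},e}(a)=\tfrac1q\mathrm P(e\text{ has type }4).$$

In particular, $\rho_e=t_er_e$.

*Proof.* Expand the products in (1) and (2), and let $A$ be the set of edges at which the term containing $t_e$ is chosen. In (1), $\mathbf x$ must be one of the $q^{k(A)}$ configurations that are constant on the components of $A$. Their total weight is $s^{N+1}w(A)$. In (2), $\tilde{\mathbf y}$ must be one of the $q^{n(A)}$ flows supported in $A$. Their total weight is $q^{|\mathcal E|-N}s^{N+1}w(A)$.

In both cases $A$ has law $\mathrm P$, and the configuration is uniform given $A$. Then $y_e$ is uniform on $\mathcal A$ if $e$ has type 1, and zero otherwise. Likewise, $\tilde y_e$ is uniform if $e$ has type 4, and zero otherwise. ∎

Thus the couplings are balanced when every edge is the Kramers–Wannier dual of the rest of the graph.

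We have $\mathrm P(e\in A)=t_eh(t_e,r_e)$, where $h(t,r)=(1+sr)/z(t,r)$. Direct calculation gives

$$h(t,r)-h(t,r')=\frac{(q-1)(r-r')}{z(t,r)\,z(t,r')}. \tag{4}$$

Unless stated otherwise, $\mathcal G$ is from now on 2-connected, with $N\ge3$. Hence $0<r_e<\infty$.

## 5 THE RATIOS DETERMINE THE COUPLINGS

Let $\zeta=(1+\mathrm i\sqrt{q-1})/s$, so that $|\zeta|=1$ and $s(\zeta+\bar\zeta)=2$. Define

$$\chi_e=\begin{cases}t_e,&\text{if $e$ has type 1}\\ -s,&\text{if $e$ has type 2}\\ \zeta st_e,&\text{if $e$ has type 3}\\ -\zeta,&\text{if $e$ has type 4.}\end{cases}$$

Choosing a phase to force a local cancellation is familiar from parafermionic observables [14], but here no planar embedding is involved. We write $\langle X,Y\rangle=\mathrm E[X\bar Y]$ for the inner product under $\mathrm P$.

**Proposition 2.** We have $\mathrm E[\chi_e\mid A-e]=0$, $\langle\chi_e,\chi_e\rangle=st_e$, and $\langle\chi_e,\chi_f\rangle=0$ for $e\ne f$.

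*Proof.* Given $A-e$, the edge has type 1 or 2 with odds $s:t_e$, or type 3 or 4 with odds $1:st_e$. In either case the conditional mean vanishes. The table gives

$$\mathrm E|\chi_e|^2=(st_e^2+s^2t_e+s^2t_e^2r_e+st_er_e)/z_e=st_e.$$

For $e\neq f$, condition on $A-e-f$. Unless $e$ and $f$ join the same two distinct components of this set, $\chi_f$ does not depend on whether $e\in A$, and averaging over $e$ gives zero.

In the remaining case, the four possibilities (neither edge, only $e$, only $f$, both) have relative weights $s,\ t_e,\ t_f,\ st_et_f$. The types of $(e,f)$ are $(1,1),(2,3),(3,2),(4,4)$. The weighted sum of $\chi_e\bar\chi_f$ is

$$st_et_f\,(1-s\bar\zeta-s\zeta+1)=0.\qquad∎$$

Let $M$ be the Jacobian matrix $M_{ef}=\partial\ln\rho_e/\partial u_f$, and let $D=\operatorname{diag}(\rho_e/z_e^2)$.

**Proposition 3.** The matrix $DM$ is symmetric and positive definite.

*Proof.* Let $\omega_e$ be the indicator of $e\in A$. For $f\ne e$, (4) yields

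$$\operatorname{Cov}(\omega_e,\omega_f)=\frac{\partial\,\mathrm E\omega_e}{\partial u_f}=(q-1)\frac{t_e}{z_e^2}\frac{\partial r_e}{\partial u_f}=(q-1)(DM)_{ef}.$$

Also $M_{ee}=1$ and $\operatorname{Var}\omega_e=t_e(1+sr_e)(s+r_e)/z_e^2$. Therefore

$$\operatorname{Cov}(\boldsymbol\omega)=(q-1)DM+\operatorname{diag}\Big(\frac{t_e(s+2r_e+sr_e^2)}{z_e^2}\Big). \tag{5}$$

Proposition 2 gives $\langle\omega_e,\chi_f\rangle=0$ for $f\neq e$. The table gives $\langle\omega_e,\chi_e\rangle=-st_e\gamma_e$, where $\gamma_e=(1+\bar\zeta r_e)/z_e$. Subtracting from $\omega_e-\mathrm E\omega_e$ its projection on the orthogonal family $\{\chi_f\}$ leaves

$$U_e=\omega_e-\mathrm E\omega_e+\gamma_e\chi_e .$$

The squared norm of the projection is $st_e|\gamma_e|^2$, which is exactly the diagonal term in (5). Hence

$$(q-1)(DM)_{ef}=\langle U_e,U_f\rangle. \tag{6}$$

It remains to show that the $U_e$ are linearly independent. Let $\mathcal I_e$ be the event that no edge of $A-e$ touches an endpoint of $e$. Let $g_e=\chi_e\mathbf 1_{\mathcal I_e}$, which is real. Since $\mathcal G$ is simple, adding or removing $e$ on $\mathcal I_e$ changes the type of no other edge. Thus

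$$\langle U_f,g_e\rangle=0\quad(f\neq e),\qquad \operatorname{Im}\langle U_e,g_e\rangle=st_e\,\mathrm P(\mathcal I_e)\operatorname{Im}\gamma_e=-\sqrt{q-1}\,\frac{\rho_e}{z_e}\,\mathrm P(\mathcal I_e). \tag{7}$$

The last quantity is nonzero, which proves independence. ∎

We use the Gale–Nikaidô theorem in the following form [15, 16]. *If $\Gamma$ is continuously differentiable on a box in $\mathbb R^m$ and all principal minors of its Jacobian are positive there, then for any two points $\mathbf u\neq\mathbf u'$ of the box some index $e$ satisfies $(u_e-u'_e)(\Gamma_e(\mathbf u)-\Gamma_e(\mathbf u'))>0$.*

Since $D$ is positive and diagonal, Proposition 3 shows that all principal minors of $M$ are positive. So for $\mathbf u\ne\mathbf u'$,

$$(u_e-u_e')\big(\rho_e(\mathbf u)-\rho_e(\mathbf u')\big)>0\quad\text{for some }e. \tag{8}$$

For a target $\boldsymbol\tau\in(0,\infty)^{\mathcal E}$, define

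$$\Phi_{\boldsymbol\tau}=\ln Z-\sum_eK(t_e;\tau_e),\qquad K(t;\tau)=\int_0^t\frac{v+s\tau}{v^2+s(1+\tau)v+\tau}\,dv .$$

The integrand is $h(v,\tau/v)$. By (4),

$$\frac{\partial\Phi_{\boldsymbol\tau}}{\partial u_e}=t_e\big[h(t_e,r_e)-h(t_e,\tau_e/t_e)\big]=\frac{(q-1)(\rho_e-\tau_e)}{z_e\;z(t_e,\tau_e/t_e)}. \tag{9}$$

**Proposition 4.** The map $\mathbf t\mapsto\boldsymbol\rho$ is a real-analytic diffeomorphism from $(0,\infty)^{\mathcal E}$ onto an open set. If $\boldsymbol\rho(\mathbf t^\circ)=\boldsymbol\tau$, then $\mathbf t^\circ$ is the unique global minimizer of $\Phi_{\boldsymbol\tau}$.

*Proof.* The map is injective by (8), and its Jacobian is invertible. Now take any compact box containing $\mathbf u^\circ$ and a point $\mathbf u\neq\mathbf u^\circ$ in it. By (8) and (9), moving some coordinate of $\mathbf u$ slightly toward $\mathbf u^\circ$ decreases $\Phi_{\boldsymbol\tau}$. The minimum over the box is therefore attained only at $\mathbf u^\circ$. ∎

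## 6 THE ATTAINABLE RATIOS

Let $T$ be a spanning tree. For $e\in T$ and $f\notin T$, write $e\sim f$ if $e$ lies on the cycle of $T+f$. Let $B_T(\boldsymbol\tau)$ be the symmetric $\mathcal E\times\mathcal E$ matrix with

$$B_{ef}=B_{fe}=\sqrt{\tau_f/\tau_e}\qquad(e\in T,\ f\notin T,\ e\sim f)$$

and all other entries zero. Denote its largest eigenvalue, which is its spectral radius, by $\lambda_T(\boldsymbol\tau)$.

**Proposition 5.** A vector $\boldsymbol\tau\in(0,\infty)^{\mathcal E}$ is the ratio vector of a ferromagnetic Potts model on $\mathcal G$ if and only if

$$\lambda_T(\boldsymbol\tau)>1\quad\text{for every spanning tree }T. \tag{10}$$

The model is then unique.

*Proof.* Uniqueness is Proposition 4. For the rest, we study $\Phi_{\boldsymbol\tau}$ on the compact cube $[0,\infty]^{\mathcal E}$.

*Step 1: extension to the cube.* The weights $w(A)/\prod_e(1+t_e)$ extend continuously to the cube, and their sum is at least one. Also, $K(t;\tau)-\ln(1+t)$ has a finite limit as $t\to\infty$. Hence $\Phi_{\boldsymbol\tau}$ extends continuously. Normalizing (3) in the same way over $\mathcal E-e$ extends $r_e$ continuously, with values in $[0,\infty]$.

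We have $r_e=\infty$ exactly when the endpoints of $e$ are joined by other edges of infinite weight. We have $r_e=0$ exactly when they are not joined by other edges of positive weight.

The first equality in (9) remains valid for $0<t_e<\infty$, and $h(t,r)$ is strictly increasing in $r\in[0,\infty]$. So, with the other coordinates fixed, $\Phi_{\boldsymbol\tau}$ has its unique minimum at $t_e=\tau_e/r_e$. Call a point *stationary* if this equation holds for all $e$.

*Step 2: stationary points on the boundary.* At such a point, split $\mathcal E$ into the sets $\mathcal E_0$, $\mathcal E_+$, $\mathcal E_\infty$ of edges with zero, finite positive, and infinite weight. By Step 1, the endpoints of each edge of $\mathcal E_0$ are joined in $\mathcal E_\infty$, and each edge of $\mathcal E_\infty$ is a bridge of $\mathcal E_\infty\cup\mathcal E_+$. With $\operatorname{rk}A=N-k(A)$, this gives

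$$\operatorname{rk}\mathcal E=\operatorname{rk}(\mathcal E_\infty\cup\mathcal E_+)=|\mathcal E_\infty|+\operatorname{rk}\mathcal E_+=\operatorname{rk}(\mathcal E_0\cup\mathcal E_\infty)+\operatorname{rk}\mathcal E_+ .$$

By counting dimensions, the cycle space of $\mathcal G$ is the direct sum of those of $\mathcal E_0\cup\mathcal E_\infty$ and $\mathcal E_+$. So no cycle meets both sets. In a 2-connected graph any two edges lie on a common cycle, and $\mathcal E_0\cup\mathcal E_\infty\neq\emptyset$. Hence $\mathcal E_+=\emptyset$, and $\mathcal E_\infty$ is a spanning tree $T$. We call this point the *corner* $T$.

*Step 3: expansion at a corner.* Put $\epsilon_e=1/t_e$ for $e\in T$ and $\epsilon_f=t_f$ for $f\notin T$. The exponent $k-1+n$ is 0 at $T$ and 1 after changing one edge. After changing two edges, it is 0 if they form a pair $e\sim f$, and 2 otherwise. Therefore

$$\ln Z=\sum_{e\in T}\ln(s+t_e)+\sum_{f\notin T}\ln(1+st_f)-(q-1)\sum_{e\sim f}\epsilon_e\epsilon_f+O(\|\boldsymbol\epsilon\|^3).$$

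With $p(t)=t^2+s(1+\tau)t+\tau$, we have

$$\frac{d}{dt}\big[\ln(s+t)-K\big]=-\frac{(q-1)\tau}{(s+t)p(t)},\qquad \frac d{dt}\big[\ln(1+st)-K\big]=\frac{(q-1)t}{(1+st)p(t)}.$$

Up to constants and cubic terms, the two brackets thus contribute $(q-1)\tau_e\epsilon_e^2/2$ and $(q-1)\epsilon_f^2/(2\tau_f)$. In the variables $\xi_e=\sqrt{\tau_e}\,\epsilon_e$ on $T$ and $\xi_f=\epsilon_f/\sqrt{\tau_f}$ off $T$, we obtain

$$\Phi_{\boldsymbol\tau}=\text{const}+\frac{q-1}2\,\boldsymbol\xi^{\mathsf T}(I-B_T)\boldsymbol\xi+O(\|\boldsymbol\xi\|^3). \tag{11}$$

The function is analytic at $\boldsymbol\xi=0$, so (11) may be differentiated.

*Step 4: sufficiency.* Assume (10). At each corner $T$, the function decreases along a nonnegative Perron eigenvector of $B_T$. A minimizer on the cube is stationary and is not a corner, so it is interior by Step 2. There $\boldsymbol\rho=\boldsymbol\tau$.

*Step 5: necessity.* Let $\boldsymbol\tau=\boldsymbol\rho(\mathbf t^\circ)$, and suppose that $\lambda_T<1$. The vector $(I-B_T)^{-1}\mathbf 1=\sum_{j\ge0}B_T^j\mathbf 1$ is positive. Take $\boldsymbol\xi$ to be a small positive multiple of it. By (11), all partial derivatives of $\Phi_{\boldsymbol\tau}$ with respect to $\boldsymbol\xi$ are positive there. By (9), $\rho_e<\tau_e$ on $T$ and $\rho_f>\tau_f$ off $T$. But $t_e>t^\circ_e$ on $T$ and $t_f<t_f^\circ$ off $T$, which contradicts (8).

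If $\lambda_T=1$, multiply $\tau_e$ for all $e\in T$ by a factor slightly larger than one. The new vector is still attained, because the range is open, and it has $\lambda_T<1$. This has just been excluded. ∎

**Remark 1.** Condition (10) does not involve $q$, and it can be checked on a single tree. The norm of a column of $B_T$ gives

$$\lambda_T^2\ge\sum_{e:\,e\sim f}\tau_f/\tau_e\qquad(f\notin T), \tag{12}$$

and the sum has at least two terms. If $\lambda_T\le1$, then $\tau_f<\tau_e$ whenever $e\sim f$, so $T$ is the unique maximum spanning tree for the weights $\boldsymbol\tau$.

For $\boldsymbol\tau=\mathbf 1$ we drop the subscript:

$$\Phi=\ln Z-\frac12\sum_e\ln(1+2st_e+t_e^2). \tag{13}$$

**Proposition 6.** Let $\mathcal G$ be any simple connected graph with $N\geq2$.

(a) Balanced couplings exist if and only if $\mathcal G$ has no bridge. They are then unique, and they are the unique minimizer of (13).

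(b) With or without bridges, there is exactly one choice of positive couplings and positive external fields for which all edge and vertex marginals agree in the two domains.

*Proof.* If $\mathcal G$ is 2-connected, (12) gives $\lambda_T(\mathbf 1)\ge\sqrt2$, and Propositions 4 and 5 apply. In general, $w$ factorizes over the blocks of $\mathcal G$, and the type of an edge is determined within its block. A bridge has $\rho_e=0$. This proves (a). For (b), the graph with the additional vertex of Section 2 is simple and 2-connected. ∎

We denote the balanced point by $\mathbf t^*$ or $\mathbf u^*$. By uniqueness, it is invariant under every permutation of the edges that preserves $Z$. It can be reached by a procedure that resembles iterative proportional fitting.

**Proposition 7.** Start from any positive couplings, and repeatedly sweep through the edges in a fixed order with the update

$$t_e\leftarrow t_e\cdot\pi_{{\rm p},e}(1)/\pi_{{\rm d},e}(1).$$

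The iterates converge to $\mathbf t^*$.

*Proof.* The update is $t_e\leftarrow1/r_e$. By Step 1, it is continuous on the cube and strictly decreases $\Phi$ unless it fixes the point. Every limit point of the sweeps is therefore stationary. There are finitely many stationary points, and each is fixed by all updates. By continuity, the iterates converge to one of them.

Suppose the limit is a corner $T$. In (3), keep the sets $T-e+f$ in the numerator of $r_e$, and the sets $T-e$ in the denominator of $r_f$, where $e\sim f$. The updated values then satisfy

$$\epsilon_e^{\rm new}\ge(1-o(1))\sum_{f:\,e\sim f}\epsilon_f,\qquad \epsilon_f^{\rm new}\ge(1-o(1))\sum_{e:\,e\sim f}\epsilon_e .$$

The first sum has at least one term, and the second at least two. Hence the positive quantity $\min\{\sqrt2\min_{e\in T}\epsilon_e,\ \min_{f\notin T}\epsilon_f\}$ is eventually nondecreasing. This contradicts $\boldsymbol\epsilon\to0$. ∎

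## 7 DETAILS FOR THE ISING MODEL

In this section we use the Ising factors $\exp(\pm\beta J_e)$ of [3], so that $t_e=(\exp(2\beta J_e)-1)/\sqrt2$. Then $1+2st_e+t_e^2=\exp(2\beta J_e)(1+\sinh2\beta J_e)$. The balanced couplings are thus the unique ferromagnetic minimizer of

$$Z_{\rm p}\Big/\prod_e\sqrt{1+\sinh 2\beta J_e}\,.$$

On a triangle, the balanced couplings are homogeneous, and $\theta=\tanh\beta J^*\approx0.5437$ solves $\theta^3+\theta^2+\theta=1$. For two triangles sharing an edge, direct substitution shows that $\tanh\beta J_e^*$ equals $\theta$ on the outer edges and $\theta^2$ on the shared edge. In both examples, $\pi_{{\rm p},e}(1)=\pi_{{\rm d},e}(1)\approx0.1385$ on every edge.

On a cycle, (10) reduces to the polygon inequalities $1/\tau_f<\sum_{e\ne f}1/\tau_e$.

## 8 BALANCED COUPLINGS AND 2D CRITICALITY

We return to general $q$. Call $\mathcal G$ an *$\ell$-mesh* if its degrees are at most $\ell$ and every edge $e$ lies on two cycles of length at most $\ell$, each of whose other common edges forms a two-edge cut with $e$. Below, $c$ and $C$ are positive constants that depend only on $q$ and $\ell$ and may change from line to line.

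If $\{e,f\}$ is a cut, exchanging $e$ and $f$ preserves $k(A)$, and hence $Z$. So all common edges of the two cycles have the same balanced weight.

**Proposition 8.** There is $R=R(q,\ell)$ such that, on every $\ell$-mesh, $\mathbf u^*\in[-R,R]^{\mathcal E}$ and

$$\Phi(\mathbf u)\ge\Phi(\mathbf u^*)+c\,\|\mathbf u-\mathbf u^*\|_2^2\qquad\text{for all }\mathbf u\in[-R,R]^{\mathcal E}. \tag{14}$$

*Proof.* We first work at $\mathbf t=\mathbf t^*$, where the four types of an edge $f$ have probabilities proportional to $(s,t_f,1/t_f,s)$. Let $\Lambda=\max_f\max(t_f,1/t_f)$ be attained at $e$. Put $\Theta=8\ell(2s+1)$ and $C_0=s+1+s(1+s\Theta)^{2\ell}$. We show that $\Lambda<4C_0$.

*Case 1: $t_e=1/\Lambda$.* Split the edges adjacent to $e$ into $F_1$, with weights at least $\Theta$, and the rest, $F_2$. Let $\mathcal B$ be the event that

1. $e\notin A$,
2. all edges of $F_1$ have type 2, and
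3. the endpoints of $e$ are joined in $A\setminus F_2$.

Condition 1 fails with probability at most $(s+1)/\Lambda$, and condition 2 with probability at most $2\ell(2s+1)/\Theta=1/4$. If 1 holds and 3 fails, then $e$ has type 1 in $A\setminus F_2$. Adding an edge of $F_2$ multiplies the weight by at most $s\Theta$, so this has probability at most $(1+s\Theta)^{2\ell}s/\Lambda$. Hence

$$\mathrm P(\mathcal B)\ge 3/4-C_0/\Lambda. \tag{15}$$

For $A\in\mathcal B$, take a path as in condition 3. Its first and last edges are distinct, belong to $F_1$, and are bridges of $A$. Removing either one gives $e$ type 1 and multiplies the weight by at least $s/\Lambda$. The resulting set determines $A$, since it lacks exactly one edge of $F_1$. Therefore

$$s/\Lambda>\mathrm P(e\text{ has type }1)\ge 2(s/\Lambda)\,\mathrm P(\mathcal B). \tag{16}$$

Together with (15), this gives $\Lambda<4C_0$.

*Case 2: $t_e=\Lambda$.* Split the other edges of the two cycles through $e$ into $F_1$, with weights at most $1/\Theta$, and the rest, $F_2$. The common edges have weight $\Lambda$ and lie in $F_2$. Let $\mathcal B$ be the event that $e\in A$, all edges of $F_1$ have type 3, and $e$ is a bridge of $A\cup F_2$. Removing an edge of $F_2$ multiplies the weight by at most $s\Theta$, and $\mathrm P(e\text{ has type }4)<s/\Lambda$. So (15) follows as before.

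For $A\in\mathcal B$, choose a vertex set $W$ such that $e$ is the only edge of $A\cup F_2$ leaving $W$. Each of the two cycles has another edge leaving $W$. These two edges lie in $F_1$ and are therefore distinct. Each has type 3, so its endpoints are joined by a path in $A$, which must use $e$. Adding either edge gives $e$ type 4 and multiplies the weight by at least $s/\Lambda$. Again the resulting set determines $A$. Thus (16) holds with type 4, and $\Lambda<4C_0$.

*Proof of (14).* Take $R=\ln(4C_0)$. On $[-R,R]^{\mathcal E}$, each edge is present, and is absent, with conditional probability at least $c$ given the others. Hence $\mathrm P(\mathcal I_e)\ge c$ and $\mathrm P(e\text{ linked})\ge c$, so that $c\le r_e\le C$.

The variables $g_e$ in (7) are bounded. If $e$ and $f$ share no endpoint, then $g_f$ does not depend on $\omega_e$, and $\langle g_e,g_f\rangle=0$. For real vectors $\mathbf a$, it follows that

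$$\Big\|\sum_e a_eg_e\Big\|^2\le C\|\mathbf a\|_2^2,\qquad \Big|\Big\langle\sum_e a_eU_e,\sum_e a_eg_e\Big\rangle\Big|\ge c\|\mathbf a\|_2^2 .$$

By Cauchy–Schwarz and (6), $DM\succeq cI$. Hence $M-\eta I$ has positive principal minors throughout the box, for some $\eta=\eta(q,\ell)>0$.

Apply the Gale–Nikaidô theorem to $\ln\boldsymbol\rho(\mathbf u)-\eta\mathbf u$. For $\mathbf u\ne\mathbf u^*$, some $e$ satisfies $(u_e-u_e^*)\ln\rho_e>\eta(u_e-u^*_e)^2$. By (9), $\partial\Phi/\partial u_e$ equals $\ln\rho_e$ times a factor bounded below by some $\kappa(q,\ell)>0$. Moving $u_e$ toward $u_e^*$ therefore decreases $\Phi-\frac{\kappa\eta}2\|\mathbf u-\mathbf u^*\|_2^2$. The minimum of this function on the box is thus at $\mathbf u^*$. ∎

**Proposition 9.** Consider the $L\times L$ square lattice with $L\ge3$. The following hold with constants that depend only on $q$.

(a) With periodic boundaries, the balanced couplings are homogeneous and $|\beta J^*-\beta J_c|\le C/L$.

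(b) With free boundaries, $\sum_e(\beta J_e^*-\beta J_c)^2\le CL$.

(c) With periodic boundaries, every ferromagnetic model satisfies

$$Z_{\rm p}(\mathbf t)\ \ge\ c\,Z_{\rm p}(\mathbf 1)\prod_e\sqrt{\frac{1+2st_e+t_e^2}{2+2s}},$$

where $Z_{\rm p}(\mathbf 1)$ is the partition function of the homogeneous critical model.

*Proof.* Both graphs are 10-meshes. For an edge not on the boundary, take the two adjacent unit squares. For a boundary edge, take its unit square and the surrounding $3\times2$ rectangle, or the $2\times2$ square if the edge is at a corner.

(a) The torus is edge-transitive, so $\mathbf u^*=a\mathbf 1$ with $|a|\le R$. Put $\varphi(b)=\Phi(\mathbf u=b\mathbf 1)$. Let $A^\dagger$ be the set of dual edges crossing $\mathcal E\setminus A$. Euler's formula on the torus gives $|k(A^\dagger)-n(A)|\le1$ and $|k(A)-n(A^\dagger)|\le1$. The lattice is isomorphic to its dual, so (13) gives $|\varphi(b)-\varphi(-b)|\le\ln q$ for all $b$. Taking $\mathbf u=-a\mathbf 1$ in (14) yields $L^2a^2\le C$. Finally, $\beta J_e=\ln(1+s\exp u_e)$ is 1-Lipschitz in $u_e$.

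(b) The free lattice is obtained from the torus by deleting $2L$ edges. On $[-R,R]^{\mathcal E}$, each deletion changes $\Phi$ by at most $C$. Let $\mathbf v$ be the balanced point of the free lattice, extended by the value $a$ on the deleted edges. Then

$$\Phi_{\rm torus}(\mathbf v)\le\Phi_{\rm free}(\mathbf v)+CL\le\Phi_{\rm free}(a\mathbf 1)+CL\le\Phi_{\rm torus}(a\mathbf 1)+2CL .$$

By (14) on the torus, $\|\mathbf v-a\mathbf 1\|_2^2\le CL$. Now use $L^2a^2\le C$ and the Lipschitz bound.

(c) The function $\ln Z$ is convex in $\mathbf u$, and each subtracted term in (13) has a bounded second derivative in $u_e$. Hence $\varphi''\ge-CL^2$, and

$$\varphi(0)\le\tfrac12\big(\varphi(a)+\varphi(-a)\big)+CL^2a^2\le\varphi(a)+C .$$

By Proposition 6, $\varphi(a)$ is the global minimum of $\Phi$. Exponentiating $\Phi\ge\varphi(0)-C$ gives the claim. ∎

**Remark 2.** In the convention of Section 7, let the couplings of a 2D Ising ferromagnet be identically distributed, with finite mean and arbitrary dependence. Part (c) and Onsager's critical free energy [17] give

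$$\liminf_{L\to\infty}\frac{\mathrm E\ln Z_{\rm p}}{L^2}\ \ge\ \frac{\ln2}2+\frac{2G}\pi+\mathrm E\ln\frac{1+\sinh2\beta J}2,$$

where $G$ is Catalan's constant and the expectation is over the couplings. Equality holds for the homogeneous critical model.

## 9 CONCLUSION

We showed that the ratios of dual to primal edge marginals are global coordinates for ferromagnetic Potts models on a simple 2-connected graph, and we determined their range. In particular, the fixed points of the local mappings of [3] are attained on all edges at once by exactly one model. This assigns a self-dual point to every simple connected graph without bridges, planar or not, and on large square lattices that point approaches criticality. The iteration of Proposition 7 uses exact marginals. Its rate of convergence, and its behavior with estimated marginals, remain open.
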